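# Implicit Bias of Mirror Flow for Shallow ReLU Networks in Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the function that mirror flow selects when a wide two-layer network is trained on a least squares problem. For scaled potentials, Liang and Montúfar answered this question for univariate inputs and absolute value activation, provided the potential is close enough to a quadratic. We remove all three restrictions. Our theorem covers ReLU networks in every dimension, general initializations, and potentials with a surjective mirror map, including powers, hypentropy and a shifted negative entropy. Surjectivity cannot be dropped. The learned function is the unique interpolant minimizing an explicit convex functional of its Radon-domain curvature and its affine part. For potentials with nondegenerate Hessian, the error at width $n$ is of order $n^{-1/2}$ uniformly in time, and this rate is sharp. We also treat other polynomial scalings of the potential. In particular, strongly scaled hypentropy leaves the hidden units lazy but asymptotically minimizes a total variation norm.

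## 1 Introduction

An overparameterized network can fit its training data in many ways, and the training algorithm decides which fit is returned. This preference is called the implicit bias of the algorithm. To understand predictions on new inputs, one wants to describe it as a property of the learned function. We do so for mirror flow, the continuous-time form of mirror descent (Nemirovskij and Yudin, 1983), in which a convex potential sets the geometry of the parameter space.

Our starting point is the work of Liang and Montúfar (2025), cited below as LM. Their Theorem 2 shows that a potential which does not depend on the width $n$ gives the same bias as gradient flow when $n\to\infty$. Their Theorem 9 shows that new biases appear when the argument of the potential is multiplied by $n$. Training then minimizes a Bregman divergence of the second derivative of the learned function.

That theorem needs a potential $(\psi(x)+\omega x^2)/(1+\omega)$ with $\omega$ above a data-dependent threshold, or a hypentropy with a large parameter. Its function space description also needs one input, absolute value activation, input weights $\pm1$ and bounded biases. LM leave open the ReLU case, multivariate inputs, general input weights, potentials with restricted domain, and the rate in $n$.

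We settle these questions. The threshold in LM arises from controlling the condition number of the Hessian along the trajectory. We instead follow the time integral of the residual. Up to a small error, this vector solves a convex gradient flow whose dimension is the number of samples, and such a flow is stable whatever its condition number. A second use of convex duality then gives the representation cost of a ReLU network for a general potential.

### 1.1 Contributions

- We prove lazy training, exponential convergence and a variational description of the learned function for scaled potentials, with no closeness to a quadratic and in every input dimension (Theorem 3).
- We solve the minimal representation cost problems posed in Appendix E of LM. The solution covers general potentials, multivariate inputs and general input weights simultaneously (Theorem 4).
- We show that our surjectivity assumption is necessary for lazy training and that the rate $n^{-1/2}$ is exact (Proposition 5).
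- We describe the bias when the argument of the potential is scaled by $n^\tau$ with $\tau\ne1$ (Theorems 7 and 8). For hypentropy and $\tau>1$, it is a total variation norm in which the output bias has weight $\tau/(\tau-1)$.

### 1.2 Related works

**Implicit bias of mirror descent.** In linear regression, mirror descent selects the Bregman projection of its initialization onto the interpolants (Gunasekar et al., 2018). Yin (2010) interpreted the related linearized Bregman iteration as gradient descent on a dual problem. Our analysis of the dynamics is a perturbative version of that idea. The passage from $\ell_2$ to $\ell_1$ geometry under hypentropy is known for linear predictors (Ghai et al., 2020; Woodworth et al., 2020). In classification, the behavior of the potential at infinity determines the margin problem, both for linear models (Pesme et al., 2024) and for homogeneous networks (Jacobs and Montúfar, 2026). Theorems 7(ii) and 8 exhibit a similar effect in regression.

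**Implicit bias of gradient descent for overparametrized networks.** Wide networks trained by gradient descent can behave like kernel models (Jacot et al., 2018; Du et al., 2019), and we use the continuity arguments customary in that literature. Jin and Montúfar (2023) give a multivariate function space description with rate $n^{-1/2}$ for the quadratic potential. They require adjusted labels or skip connections. LM remove this requirement in dimension one, and for the flow our result removes it in all dimensions. Sparse solutions arise in mean-field regimes, where the hidden units move (Chizat and Bach, 2020; Liang et al., 2026). In Theorem 8 they do not move in the limit.

**Representation cost.** The $\ell_1$ cost of shallow networks was studied by Bach (2017), Savarese et al. (2019) and Ongie et al. (2020). We take the even–odd decomposition and the use of the Radon transform from Ongie et al. Unser (2023) develops the distributional theory. Celentano et al. (2021) compare finite and infinite width interpolation with fixed random features and convex penalties of polynomial growth, using concentration in the dual. Their dual objective is the one that appears here. They track the dependence on the sample size, but study neither training dynamics nor an intrinsic formula for the cost. Our duality argument follows the theory of convex integral functionals of Rockafellar (1971).

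## 2 Problem Setup

For $x\in\mathbb R^d$ put $\tilde x=(x,-1)$. The network is

$$f(x,\theta)=\sum_{k=1}^n a_k\,\sigma(z_k\cdot\tilde x)+a_0,\qquad \sigma(s)=\tfrac12(\sigma_1|s|+\sigma_2s),$$

where $z_k=(w_k,b_k)\in\mathbb R^{d+1}$, $\sigma_1>0$ and $\sigma_1+|\sigma_2|\le2$. The ReLU is $(\sigma_1,\sigma_2)=(1,1)$ and the absolute value is $(2,0)$. Leaky ReLUs are included. The initial parameter $\hat\theta$ consists of independent samples

$$\hat z_k\sim Z=(\mathcal W,\mathcal B),\qquad \sqrt n\,\hat a_k\sim\mathcal A\quad(1\le k\le n),\qquad \hat a_0\sim\mathcal D.$$

Fix data $(x_i,y_i)_{i=1}^m$. Write $S(z)=(\sigma(z\cdot\tilde x_i))_{i=1}^m$, $S_k=S(\hat z_k)$ and $S_0=(1,\dots,1)$. Put $N=1+\|Z\|$ and $N_k=1+\|\hat z_k\|$. Let $\mathcal P=\mathbb S^{d-1}\times\mathbb R$ carry the product of surface measure (counting measure if $d=1$) and Lebesgue measure.

**Assumption 1.** (i) $Z$ and $\mathcal A$ have moments of all orders, and $\mathbb E\mathcal A=0$. (ii) $\varrho=\|\mathcal W\|$ is almost surely positive, and $\zeta=Z/\varrho$ has a density $p$ on $\mathcal P$. (iii) $\mathbb E[S(Z)S(Z)^T]$ is positive definite.

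No symmetry is assumed. LM verify (iii) in their setting (their Appendix A.1). It also holds for distinct inputs and Gaussian $Z$, because the coordinates of $S$ have kinks on different hyperplanes.

With $L(\theta)=\frac1{2m}\sum_i(f(x_i,\theta)-y_i)^2$, all parameters are trained by the mirror flow

$$\frac{d}{dt}\nabla\Phi(\theta(t))=-\eta\nabla L(\theta(t)),\qquad\theta(0)=\hat\theta.\tag{1}$$

A *solution* is a maximal curve for which $\nabla\Phi(\theta(t))$ is locally absolutely continuous and (1) holds almost everywhere. Here $\sigma'(z_k\cdot\tilde x_i)$ is replaced by a measurable selection $s_{ik}(t)\in\partial\sigma(z_k\cdot\tilde x_i)$. Our results hold for every solution. We write

$$r(t)=(y_i-f(x_i,\theta(t)))_{i=1}^m,\qquad\tilde y=r(0),\qquad\|h\|_*=\sup_{x\in\mathbb R^d}|h(x)|/\|\tilde x\|.$$

Let $\mathcal R\psi(w,b)$ be the integral of $\psi$ over the hyperplane $w\cdot x=b$. Define the distribution $\mathcal R^*\kappa$ by $\langle\mathcal R^*\kappa,\psi\rangle=\int_{\mathcal P}\kappa\,\mathcal R\psi$. Our function space is

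$$\mathcal F=\Big\{h\text{ Lipschitz on }\mathbb R^d:\ \Delta h=\mathcal R^*\kappa_h\text{ for an even }\kappa_h\text{ with }\int_{\mathcal P}|\kappa_h(\zeta)|\,\|\zeta\|\,d\zeta<\infty\Big\}.$$

The *curvature* $\kappa_h$ is unique and is given by an inversion formula (Lemma 13). The *affine part* $v_h=(v_h',v_h'')\in\mathbb R^{d+1}$ is defined by

$$v_h'\cdot x=\lim_{t\to\infty}\frac{h(tx)-h(-tx)}t,\qquad v_h''=\int_{\mathcal P}\kappa_h(w,b)|b|\,dw\,db-2h(0).\tag{2}$$

For $d=1$ we have $\kappa_h(1,x)=h''(x)/2$ and $v_h'=h'(+\infty)+h'(-\infty)$.

## 3 Main Results

We state the results first and then outline the proofs.

### 3.1 Implicit bias of mirror flow with scaled potentials

Let $\phi$ be $C^1$ and strictly convex on an open interval $I\ni0$. Following LM, set

$$\Phi(\theta)=n^{-2}\sum_j\phi\big(n(\theta_j-\hat\theta_j)\big).\tag{3}$$

Subtracting an affine function does not change (1), so we normalize $\phi(0)=\phi'(0)=0$. Then $\phi$ equals its Bregman divergence $D_\phi(\cdot,0)$. We extend $\phi$ to $\mathbb R$ by its limits at the endpoints of $I$ and by $+\infty$ beyond them. Since $\eta$ only rescales time, we take $\eta=m/n$.

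**Assumption 2.** (i) $\phi'$ maps $I$ onto $\mathbb R$. We write $\xi=(\phi')^{-1}$. (ii) On $I\setminus\{0\}$, $\phi$ is $C^2$ with $\phi''>0$. (iii) $|\xi(u)|\le\Xi(|u|)$ for a nondecreasing $\Xi\ge1$ such that $\Xi(RN)$ has moments of all orders for every $R>0$.

We call $\phi$ *regular* if, in addition, (ii) holds on all of $I$ and $\xi'(u)\le\Xi(|u|)$.

The conditions involving $\Xi$ are automatic when $Z$ is bounded. When $Z$ is sub-Gaussian they allow exponential growth, so the following potentials are regular:

- $(\psi(x)+\omega x^2)/(1+\omega)$, for every convex $\psi\in C^2(\mathbb R)$ and every $\omega>0$;
- the hypentropy $\rho_\beta(x)=x\operatorname{arcsinh}(x/\beta)-\sqrt{x^2+\beta^2}+\beta$, for every $\beta>0$;
- the shifted negative entropy $(1+x)\log(1+x)-x$ on $(-1,\infty)$.

The powers $|x|^q/q$ satisfy Assumption 2 for every $q>1$.

The conjugate of $\phi$ is $\phi^*(u)=\int_0^u\xi$. For $\lambda\in\mathbb R^m$ define

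$$G(\lambda)=\mathbb E\,\phi^*(\lambda\cdot S(Z)),\qquad h_\lambda(x)=\mathbb E\big[\xi(\lambda\cdot S(Z))\,\sigma(Z\cdot\tilde x)\big].$$

Then $\nabla G(\lambda)=(h_\lambda(x_i))_i$. The set $Y=\nabla G(\mathbb R^m)$ is the interior of the set of labels attainable with output weight functions valued in $I$. In particular, $Y=\mathbb R^m$ when $I=\mathbb R$ (Lemma 11). The limiting dynamics are

$$\dot{\bar\lambda}=\tilde y-\nabla G(\bar\lambda),\qquad\bar\lambda(0)=0.\tag{4}$$

To state the variational problem, let $\Gamma_\zeta(s)=p(\zeta)\,\mathbb E[\phi^*(\varrho s)\mid\zeta]$ and

$$\Psi_\zeta(k,t)=\sup_{s\in\mathbb R}\Big\{ks-\tfrac12\Gamma_\zeta(\sigma_1s+\sigma_2t)-\tfrac12\Gamma_{-\zeta}(\sigma_1s-\sigma_2t)\Big\}.$$

For $h\in\mathcal F$ put

$$\mathcal G_\phi(h)=\sup_{\nu\in\mathbb R^{d+1}}\Big\{\nu\cdot v_h+\int_{\mathcal P}\Psi_\zeta\big(\kappa_h(\zeta),\nu\cdot\zeta\big)\,d\zeta\Big\}.\tag{5}$$

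**Theorem 3 (Implicit bias of scaled mirror flow).** *Let Assumptions 1 and 2 hold. There is an open set $Y^\circ\subset Y$, with $Y\setminus Y^\circ$ Lebesgue null and with $Y^\circ=Y$ if $\phi$ is regular, that has the following property. For each compact $K\subset Y^\circ$ there are constants $C,c>0$, events $\mathcal E_n$ with $P(\mathcal E_n)\to1$, and random variables $\delta_n=o_p(1)$ such that on $\mathcal E_n\cap\{\tilde y\in K\}$:*

*(a) Every solution of (1) with potential (3) is global, converges to a limit $\theta(\infty)$, and satisfies, for all $t\ge0$,*

$$\|\theta(t)-\hat\theta\|_\infty\le n^{-1}\max_k\Xi(CN_k),\qquad\|r(t)\|\le Ce^{-ct}\|r(0)\|.$$

*(b) For all $t\in[0,\infty]$,*

$$\big\|f(\cdot,\theta(t))-f(\cdot,\hat\theta)-h_{\bar\lambda(t)}\big\|_*\le\delta_n.$$

*If $\phi$ is regular, then $\delta_n=O_p(n^{-1/2})$.*

*(c) The function $\bar h_\phi=h_{\bar\lambda(\infty)}$ is the unique solution of*

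$$\min_{h\in\mathcal F}\ \mathcal G_\phi(h)\quad\text{s.t.}\quad h(x_i)=y_i-f(x_i,\hat\theta),\quad i=1,\dots,m.\tag{6}$$

The displacement in (a) is $O(1/n)$ for bounded $Z$, and $O_p(n^{-1+\varepsilon})$ for every $\varepsilon>0$ in general. In (5), the curvature along each hyperplane is penalized locally. These local penalties interact with the affine part only through the $d+1$ numbers $\nu$.

The functional is also the exact representation cost. Let $\Theta$ be the space of functions $\alpha$ with $\mathbb E[|\alpha(Z)|N]<\infty$, and put $g(x,\alpha)=\mathbb E[\alpha(Z)\sigma(Z\cdot\tilde x)]$.

**Theorem 4 (Minimal representation cost).** *Under Assumptions 1 and 2, $g(\cdot,\alpha)\in\mathcal F$ for all $\alpha\in\Theta$. For every $h\in\mathcal F$,*

$$\mathcal G_\phi(h)=\inf\{\mathbb E\,\phi(\alpha(Z)):\ \alpha\in\Theta,\ g(\cdot,\alpha)=h\},$$

*and the infimum is attained whenever it is finite.*

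**Proposition 5 (Sharpness).** *Consider a ReLU network with $d=m=1$, $x_1=0$ and $\mathcal A=\mathcal D=0$. Let $\mathcal W$ be uniform on $\{\pm1\}$ and independent of $\mathcal B$.*

*(i) Let $\phi\in C^2(\mathbb R)$ satisfy $\phi''>0$ and $\phi'(\mathbb R)\ne\mathbb R$, and let $\mathcal B$ be uniform on $[-\frac12,\frac12]$. There is a label $y_1$ such that, at every width, every solution satisfies $\sup_t\|\theta(t)-\hat\theta\|_\infty>\frac14$.*

*(ii) Let $\phi$ be regular, $\mathcal B$ uniform on $[-1,1]$, and $y_1\in Y\setminus\{0\}$. Then $\sqrt n\,(f(1,\theta(\infty))-\bar h_\phi(1))$ converges in law to a nondegenerate Gaussian.*

Thus a potential $\phi\in C^2(\mathbb R)$ with $\phi''>0$ gives lazy training for all bounded $Z$ and all data allowed by Assumption 1 if and only if $\phi'$ is onto.

**Remark 6 (The condition $\tilde y\in K$).** By the central limit theorem, $\tilde y$ converges in law. The limit has a density if $\mathbb E\mathcal A^2>0$. Suppose $I=\mathbb R$, and either $\phi$ is regular or $\mathbb E\mathcal A^2>0$. Then $\liminf_nP(\tilde y\in K)$ is arbitrarily close to one for suitable compact $K\subset Y^\circ$. The $o_p$ and $O_p$ conclusions therefore hold with no condition on the labels.

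### 3.2 Implicit bias of mirror flow with other scalings

We now consider

$$\Phi_\tau(\theta)=\sum_j\phi\big(n^\tau(\theta_j-\hat\theta_j)\big).$$

Constant factors in the potential or the learning rate do not affect $\theta(\infty)$. The two theorems of LM concern $\tau=0$ and $\tau=1$. In the next two theorems, part of the claim is that all solutions are global and converge, with probability tending to one.

**Theorem 7 (Weak and strong scaling).** *Let Assumption 1 hold, and let $\phi\in C^2(\mathbb R)$ satisfy $\phi''>0$.*

*(i) If $0\le\tau<1$, then*

$$\|f(\cdot,\theta(\infty))-f(\cdot,\hat\theta)-\bar h_{x^2/2}\|_*=o_p(1).$$

*If $\phi\in C^3$, the error is $O_p(n^{-1/2}+n^{\tau-1})$.*

*(ii) Let $\tau>1$ and $\mathbb E\mathcal A^2>0$. Suppose that, for some $q>1$, $|x|^{2-q}\phi''(x)$ has a finite positive limit as $|x|\to\infty$. Then*

$$\|f(\cdot,\theta(\infty))-f(\cdot,\hat\theta)-\bar h_{|x|^q/q}\|_*=o_p(1).$$

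Below the critical scaling, only the behavior of $\phi$ at zero matters. Above it, only the behavior at infinity matters.

Hypentropy is the endpoint $q=1$, where a new term appears. Let $\mathcal P_B=\mathbb S^{d-1}\times[-B,B]$. With $\mu$ ranging over finite signed measures on $\mathcal P_B$ and $\mu_0$ over $\mathbb R$, define

$$\mathcal V_\tau(h)=\inf\Big\{\|\mu\|_{TV}+\frac{\tau}{\tau-1}|\mu_0|:\ h(x)=\int\sigma(\zeta\cdot\tilde x)\,d\mu(\zeta)+\mu_0\Big\}.$$

**Theorem 8 (Lazy training with a total variation bias).** *Let Assumption 1 hold with $\varrho=1$. Suppose $p$ vanishes outside $\mathcal P_B$ and has a positive lower bound on $\mathcal P_B$. Let $\phi=\rho_{\beta_0}$ with $\beta_0>0$, and let $\tau>1$. Then*

$$\sup_{t\ge0}\ \max_{1\le k\le n}\big(|a_k(t)-\hat a_k|+\|z_k(t)-\hat z_k\|\big)=O_p\big(n^{-1}\log^{d+1}n\big).$$

*Moreover, there are functions $g_n$ with $g_n(x_i)=\tilde y_i$ for all $i$ such that*

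$$\|f(\cdot,\theta(\infty))-f(\cdot,\hat\theta)-g_n\|_*=o_p(1),\qquad\mathcal V_\tau(g_n)\le\min_{h(x_i)=\tilde y_i}\mathcal V_\tau(h)+o_p(1).$$

*If $\mathcal A=\mathcal D=0$, the $\|\cdot\|_*$-distance from $f(\cdot,\theta(\infty))$ to the set of minimizers tends to zero in probability.*

### 3.3 General framework for the proof of the main results

**Reduction to a dual flow.** Let $\lambda(t)=\int_0^tr$. While the path $\lambda$ has bounded length, the hidden units barely move and $n(a_k-\hat a_k)$ is close to $\xi(\lambda\cdot S_k)$. Hence $\lambda$ solves (4) up to a small error (Lemma 10).

**Implicit bias in parameter space.** Convexity keeps $\lambda$ close to $\bar\lambda$ until both are near the equilibrium. From then on the residual decays exponentially. This bounds the length of the path and closes the argument (Proposition 12). For Theorem 8 the decay rate degenerates with $n$, and a Lyapunov function gives a length bound of order $\log^2n$ instead.

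**Function space description of the implicit bias.** A function $h$ fixes the even part of the output weight density and finitely many moments of its odd part. LM separate these parts by a Pythagorean identity, which needs a quadratic cost. We dualize the moment constraints. The remaining problem splits over the pairs $\{\zeta,-\zeta\}$, which gives (5).

## 4 Examples

In this section $Z$ and $-Z$ have the same law. The functional (5) is infinite unless $\kappa_h$ vanishes almost everywhere on $\{p=0\}$, so integrals are taken over $\{p>0\}$.

**Gradient flow.** Take the ReLU and $\phi=x^2/2$, and set $p_2=p\,\mathbb E[\varrho^2\mid\zeta]$. Then $\Psi_\zeta(k,t)=k^2/(2p_2)-p_2t^2/2$, so

$$2\mathcal G_\phi(h)=\int\frac{\kappa_h^2}{p_2}\,d\zeta+v_h^T\big(\mathbb E[ZZ^T]\big)^{-1}v_h.$$

For $d=1$ and $\mathcal W=\pm1$ independent of $\mathcal B$, this is the functional $\mathcal G_1+\mathcal G_2+\mathcal G_3$ in Theorem 2 of LM.

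**Absolute value activation.** If $\varrho=1$, then $\mathcal G_\phi(h)=\int p\,\phi(\kappa_h/(2p))\,d\zeta$ when $v_h=0$, and $\mathcal G_\phi(h)=\infty$ otherwise. For $d=1$ this recovers the functional in Theorem 9 of LM, now for every $\omega>0$.

**ReLU with hypentropy.** Let $\varrho=1$. Since $\rho_\beta^*=\beta(\cosh-1)$ and $\cosh(s+t)+\cosh(s-t)=2\cosh s\cosh t$,

$$\mathcal G_{\rho_\beta}(h)=\sup_\nu\Big\{\nu\cdot v_h+\int\Big[\rho_{\beta\cosh(\nu\cdot\zeta)}\Big(\frac{\kappa_h}p\Big)-\beta\big(\cosh(\nu\cdot\zeta)-1\big)\Big]p\,d\zeta\Big\}.$$

The affine part thus changes the hypentropy parameter from one hyperplane to another.

**Small hypentropy parameter.** LM report numerically that the solutions approach those for $|x|^3$ as $\beta\to0$. Theorem 3 applies to all $\beta$ and shows that this is not the limit in general.

Take the absolute value activation, $d=1$, $Z$ uniform on $\{\pm1\}\times[-1,1]$, and the single constraint $h(0)=1$. On $[-1,1]$ we get $\bar h''(x)=\beta\sinh(\lambda|x|)$, where $\int_0^1\beta\sinh(\lambda b)\,b\,db=1$. As $\beta\to0$ we have $\lambda\to\infty$, so the curvature concentrates at $\pm1$ and $\bar h(x)\to\max\{1,|x|\}$. The cubic potential instead gives $\bar h''(x)=\frac52|x|^{1/2}$.

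## 5 Conclusion

For potentials with a surjective mirror map, scaled mirror flow on a wide shallow network reduces to a convex gradient flow in $m$ dimensions. This gives its implicit bias for ReLU networks in every input dimension. Changing the scaling moves the bias from a kernel norm, through a Bregman cost, to an $L^q$ or total variation cost. The hidden units are lazy in all these cases.

**Limitations and future work.** We fix the data and do not track how the constants depend on $m$ and $d$. For nonregular potentials we exclude a null set of initial residuals and give no rate in $n$. Theorem 8 does not say which minimizer is selected when there are several. We do not treat discrete steps, deep networks, or the non-lazy dynamics in Proposition 5(i).

## Appendix

- Appendix A: Proof of Theorems 3 and 4
- Appendix B: Proof of Theorems 7 and 8
- Appendix C: Proof of Proposition 5

## A Proof of Theorems 3 and 4

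For later use, we let the potential in (3) be a function $\phi_n$ that depends on $n$, and write $\xi_n=(\phi_n')^{-1}$. The objects $G$, $h_\lambda$ and $\bar\lambda$ always refer to a limit potential $\phi$. With $U=\mathbb R$ or $U=\mathbb R\setminus\{0\}$, we assume the following.

**(H)** The potentials $\phi_n$ and $\phi$ satisfy Assumption 2 with the same $\Xi$, and $\xi_n\to\xi$ locally uniformly. The functions $\xi_n,\xi$ are $C^1$ on $U$. On each compact subset of $U$, their derivatives have a common positive lower bound for large $n$.

For rates we use a stronger condition.

**(H′)** Condition (H) holds with $U=\mathbb R$, $\phi$ is regular, and $|\xi_n(u)-\xi(u)|\le\varepsilon_n\Xi(|u|)$ with $\varepsilon_n\to0$.

Theorem 3 is the case $\phi_n=\phi$. There we take $U=\mathbb R$ if $\phi$ is regular, and $U=\mathbb R\setminus\{0\}$ otherwise.

We use two standard facts about families of functions indexed by a compact subset of Euclidean space (van der Vaart, 1998, Examples 19.7 and 19.8). If the family is continuous in the index and has an integrable envelope, empirical means converge uniformly. If it is Lipschitz in the index, with square integrable envelope and Lipschitz constant, the uniform error is $O_p(n^{-1/2})$.

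### A.1 Reduction to a dual flow

Put $X=(\sum_i\|\tilde x_i\|^2)^{1/2}$. Then $S$ is $X$-Lipschitz and $\|S_0\|\le X$. Let $u=\phi_n'(n(\theta-\hat\theta))$ coordinatewise, so that $\theta=\hat\theta+\xi_n(u)/n$. Write $u_k$ for the coordinate belonging to $a_k$ and $u_k^z$ for the block belonging to $z_k$. The flow becomes

$$\dot u_0=r\cdot S_0,\qquad\dot u_k=r\cdot S(z_k),\qquad\dot u_k^z=a_k\sum_ir_is_{ik}\tilde x_i,\qquad u(0)=0.\tag{7}$$

This differential inclusion is upper semicontinuous, with nonempty compact convex values. Solutions therefore exist and continue as long as $u$ stays bounded (Filippov, 1988, §7). Define

$$\lambda(t)=\int_0^tr(s)\,ds,\qquad\ell(t)=\int_0^t\|r(s)\|\,ds.$$

**Lemma 9 (Dissipation).** *Let $J$ be an open set on which $\xi_n$ is $C^1$ with $\xi_n'\ge c_1>0$, and put*

$$D(t)=\frac{c_1}n\sum_{k\ge1:\,u_k\in J}(r\cdot S(z_k))^2.$$

*Then every solution satisfies $\frac12\|r(t_2)\|^2\le\frac12\|r(t_1)\|^2-\int_{t_1}^{t_2}D$ for $t_1<t_2$. In particular, $\|r\|$ is nonincreasing.*

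*Proof.* The curve $u$ is Lipschitz on $[t_1,t_2]$. If $P$ is a Lipschitz function of time, then $\dot P=0$ almost everywhere on $\{P=0\}$. Hence $\frac d{dt}\sigma(P)=s\dot P$ almost everywhere, for every $s\in\partial\sigma(P)$.

Suppose first that $0\in J$. Then $\xi_n$ is $C^1$ on $\mathbb R$, so $\theta$ is Lipschitz, and (7) gives

$$\frac d{dt}\frac12\|r\|^2=-\sum_j\dot u_j\dot\theta_j\le-D\quad\text{a.e.}\tag{8}$$

The sum runs over all coordinates. Each term $\dot u_j\dot\theta_j$ is nonnegative because $\xi_n$ is increasing.

If $0\notin J$, the function $\xi_n$ may fail to be Lipschitz at zero. We use a classical level-set argument (cf. Saks, 1937). Let $\xi^\varepsilon$ be the locally Lipschitz function that equals $\xi_n$ outside $(-\varepsilon,\varepsilon)$ and at zero, and is linear on $[-\varepsilon,0]$ and $[0,\varepsilon]$. Let $E_\varepsilon$ be the set of times at which each coordinate of $u$ is zero or has modulus greater than $\varepsilon$. The sets $E_{1/j}$, $j\in\mathbb N$, cover $[t_1,t_2]$.

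Fix $\delta>0$ and put $Q(t)=\frac12\|r(t)\|^2+\int_{t_1}^tD-\delta t$. Define $Q_\varepsilon$ in the same way, with the first term evaluated at $\hat\theta+\xi^\varepsilon(u)/n$. Then $Q_\varepsilon$ is Lipschitz and equals $Q$ on $E_\varepsilon$. The calculation (8) gives $\dot Q_\varepsilon\le-\delta$ almost everywhere on $E_\varepsilon$.

Call $t$ exceptional if, for some $j$, it lies in $E_{1/j}$ and either is not a density point of that set or violates this derivative bound. The exceptional times form a null set. So does their image under $Q$, since $Q$ agrees with a Lipschitz function on each $E_{1/j}$.

Suppose $Q(t_2)>Q(t_1)$. Choose an intermediate level outside that image, and let $t$ be the last time in $[t_1,t_2]$ at which $Q$ takes this level. Then $Q>Q(t)$ on $(t,t_2]$. But $t$ is a density point of some $E_{1/j}$ with $\dot Q_{1/j}(t)<0$, which is a contradiction. Letting $\delta\to0$ finishes the proof. ∎

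Let $h_\lambda^n(x)=\frac1n\sum_{k=1}^n\xi(\lambda\cdot S_k)\sigma(\hat z_k\cdot\tilde x)$.

**Lemma 10 (Reduction).** *Assume (H). Fix $\ell_0>0$ and put $R=X\ell_0+1$. There are a constant $C$ and random variables $\delta_n'=o_p(1)$ such that the following holds with probability tending to one. For every solution, every $t$ with $\ell(t)\le\ell_0$, and every $k\ge1$,*

$$|u_0|\le R,\quad|u_k|\le RN_k,\quad\|u_k^z\|\le1,\quad\|z_k-\hat z_k\|+|u_k-\lambda\cdot S_k|\le C/n,\tag{9}$$

$$\|f(\cdot,\theta)-f(\cdot,\hat\theta)-h_\lambda\|_*\le\delta_n'.\tag{10}$$

*Under (H′), $\delta_n'=O_p(n^{-1/2}+\varepsilon_n)$. If also $\varepsilon_n=0$, then (10) holds with $h_\lambda^n$ in place of $h_\lambda$ and with error $o_p(n^{-1/2})$.*

*Proof.* By the moment assumptions, with probability tending to one the numbers $|\hat a_k|+\Xi(RN_k)/n$ are all at most $n^{-1/3}$ and have sum at most $C\sqrt n$. We work on this event.

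As long as $\|u_k^z\|\le1$, we have $\|z_k-\hat z_k\|\le\sqrt{d+1}\,\Xi(1)/n$. Integrating (7) gives $|u_k-\lambda\cdot S_k|\le C/n$, and hence $|u_k|\le RN_k$ for large $n$. Thus $|a_k|\le n^{-1/3}$, and (7) gives $\|u_k^z\|\le Rn^{-1/3}<1$. By continuity these bounds persist while $\ell\le\ell_0$. Since $u_0=\lambda\cdot S_0$, this proves (9).

Next, write

$$f(x,\theta)-f(x,\hat\theta)=\frac1n\sum_{k\ge1}\xi_n(u_k)\sigma(\hat z_k\cdot\tilde x)+\sum_{k\ge1}a_k\big(\sigma(z_k\cdot\tilde x)-\sigma(\hat z_k\cdot\tilde x)\big)+\frac{\xi_n(u_0)}n.\tag{11}$$

The last term is $O(1/n)$. The middle term has norm at most

$$Cn^{-1/2}\sup_{|s|\le Rn^{-1/3}}|\xi_n(s)|=o(n^{-1/2}).$$

The first term differs from $h_\lambda^n$ in norm by at most $\frac1n\sum_kN_k\omega_n(N_k)$, where

$$\omega_n(N)=\sup\{|\xi_n(s)-\xi(s')|:\ |s|,|s'|\le RN,\ |s-s'|\le C/n\}.$$

We have $\omega_n\to0$ pointwise and $\omega_n(N)\le2\Xi(RN)$. Dominated convergence and Markov's inequality show that this average is $o_p(1)$. Under (H′), $\omega_n(N)\le(\varepsilon_n+C/n)\Xi(RN)$, so the average is $O_p(\varepsilon_n+1/n)$.

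Finally, apply the two standard facts to the functions $z\mapsto\xi(\lambda\cdot S(z))\sigma(z\cdot e)$, indexed by $\|\lambda\|\le\ell_0$ and $\|e\|\le1$. Their envelope is $N\Xi(RN)$. For regular $\phi$, their Lipschitz constant in the index is at most $CN^2\Xi(RN)$. Hence $\sup_{\|\lambda\|\le\ell_0}\|h_\lambda^n-h_\lambda\|_*$ is $o_p(1)$ in general and $O_p(n^{-1/2})$ for regular $\phi$. ∎

### A.2 Implicit bias in parameter space

The hyperplanes $z\cdot\tilde x_i=0$ cut $\mathbb R^{d+1}$ into finitely many open cells. On the $j$th cell, $S(z)=M_jz$ for a matrix $M_j$. Put

$$\Lambda=\mathbb R^m\ \text{ if }U=\mathbb R,\qquad\Lambda=\mathbb R^m\setminus\bigcup_{j:\,M_j\ne0}\ker M_j^T\ \text{ otherwise},$$

and let $Y^\circ=\nabla G(\Lambda)$. By Assumption 1(ii), $Z$ gives no mass to hyperplanes through the origin. Hence

$$\mathbb E\big[\mathbf 1_U(\lambda\cdot S)\,SS^T\big]=\mathbb E[SS^T]\qquad\text{for }\lambda\in\Lambda.\tag{12}$$

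**Lemma 11.** *The map $\nabla G$ is strictly monotone and is a homeomorphism onto $Y$. The set $Y$ is the interior of*

$$Y'=\{\mathbb E[\alpha S]:\alpha\in\Theta,\ \alpha\in I\text{ a.s.}\},$$

*and equals $\mathbb R^m$ if $I=\mathbb R$. The set $Y^\circ$ is open, and $Y\setminus Y^\circ$ is null.*

*Proof.* Strict monotonicity follows from that of $\xi$ and from Assumption 1(iii). By invariance of domain, the continuous injection $\nabla G$ is an open map. Clearly $Y\subset Y'$.

Let $y$ be interior to $Y'$ and let $e\ne0$. Then $y+\varepsilon e=\mathbb E[\alpha S]$ for some $\varepsilon>0$ and some $\alpha$ valued in $I$. Monotone convergence gives

$$\lim_{t\to\infty}G(te)/t=\mathbb E\sup_{a\in I}a\,(e\cdot S)\ge e\cdot y+\varepsilon\|e\|^2.$$

So the convex function $G(\lambda)-\lambda\cdot y$ tends to infinity along every ray. It therefore has a minimizer, and $y\in Y$. If $I=\mathbb R$, the choices $\alpha=\lambda\cdot S$ show that $Y'=\mathbb R^m$.

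Let $V$ be a hyperplane. By strict monotonicity, each line orthogonal to $V$ meets the $\sigma$-compact set $\nabla G(V)$ at most once. By Fubini's theorem this set is null. Finitely many such sets cover $Y\setminus Y^\circ$. ∎

**Proposition 12.** *Under (H), statements (a) and (b) of Theorem 3 hold with $\delta_n=o_p(1)$, and $\bar\lambda(\infty)=\lambda^*:=(\nabla G)^{-1}(\tilde y)$. Under (H′), $\delta_n=O_p(n^{-1/2}+\varepsilon_n)$.*

*Proof.* *Step 1: curvature near the equilibrium.* Choose $\varepsilon>0$ so that the closed $2\varepsilon$-neighborhood $K'$ of the compact set $(\nabla G)^{-1}(K)$ lies in $\Lambda$. Approximate $\mathbf 1_U$ from below by an increasing sequence of continuous functions with compact support in $U$. By (12) and compactness of $K'$, one of them, $\chi:\mathbb R\to[0,1]$, satisfies

$$\mathbb E[\chi(\lambda\cdot S)SS^T]\succeq c_0\,\mathrm{Id}\qquad(\lambda\in K')\tag{13}$$

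for some $c_0>0$. Take a bounded open $J\supset\operatorname{supp}\chi$ with closure in $U$. Choose $c_1>0$ such that $\xi',\xi_n'\ge c_1$ on $J$ for large $n$, and put $c=c_0c_1/5$.

For $s>s'$ we have $\xi(s)-\xi(s')\ge c_1\int_{s'}^s\chi$. So, whenever the segment $[\lambda,\lambda']$ lies in $K'$,

$$(\nabla G(\lambda)-\nabla G(\lambda'))\cdot(\lambda-\lambda')\ge c\|\lambda-\lambda'\|^2.\tag{14}$$

*Step 2: the limit flow.* Equation (4) has a solution by Peano's theorem, and it is unique by monotonicity. It satisfies

$$\frac d{dt}\frac12\|\bar\lambda-\lambda^*\|^2=-(\nabla G(\bar\lambda)-\nabla G(\lambda^*))\cdot(\bar\lambda-\lambda^*)\le0,$$

so it is global. The right side is bounded away from zero on the compact set where $\tilde y\in K$ and $\varepsilon\le\|\bar\lambda-\lambda^*\|\le\|\lambda^*\|$. Hence there is a time $T$, uniform over $\tilde y\in K$, after which $\|\bar\lambda-\lambda^*\|\le\varepsilon$. By (14), $\bar\lambda(t)\to\lambda^*$.

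*Step 3: the network.* Put $M=\max_{y\in K}\|y\|$ and $\ell_0=M(T+1/c)+1$. Let $\mathcal E_n$ be the event on which:

- the conclusions of Lemma 10 hold for this $\ell_0$;
- $X\delta_n'(T+1/c)\le\varepsilon/2$;
- the empirical version of (13) holds on $K'$ with constant $c_0/2$.

Then $P(\mathcal E_n)\to1$. Let $[0,t_1)$ be the largest interval on which the solution exists, $\ell<\ell_0$ and $\|\lambda-\bar\lambda\|<\varepsilon$. On this interval (10) gives

$$\dot\lambda=\tilde y-\nabla G(\lambda)+e(t),\qquad\|e(t)\|\le X\delta_n'.$$

Monotonicity gives $\frac d{dt}\|\lambda-\bar\lambda\|\le X\delta_n'$ almost everywhere. After time $T$, both points lie within $2\varepsilon$ of $\lambda^*$, and (14) improves the bound to $X\delta_n'-c\|\lambda-\bar\lambda\|$. Therefore

$$\|\lambda-\bar\lambda\|\le X\delta_n'(T+1/c)\le\varepsilon/2\qquad\text{on }[0,t_1).\tag{15}$$

Now let $t\in[T,t_1)$ and let $n$ be large. By (9), $\chi(\lambda\cdot S_k)>0$ implies $u_k\in J$. Also $(r\cdot S(z_k))^2\ge\frac12(r\cdot S_k)^2-Cn^{-2}\|r\|^2$. The dissipation in Lemma 9 thus satisfies

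$$D\ge c_1(c_0/4-Cn^{-2})\|r\|^2\ge c\|r\|^2.$$

It follows that $\|r(t)\|\le\|r(0)\|e^{-c(t-T)_+}$ on $[0,t_1)$, and so $\ell\le\ell_0-1$ there. Together with (15) and the bounds on $u$ in (9), this forces $t_1=\infty$.

By (7), $\dot u$ is integrable, so $\theta(t)$ converges. The displacement bound follows from (9), which proves (a).

The map $\lambda\mapsto h_\lambda$ is uniformly continuous in $\|\cdot\|_*$ on bounded sets, and Lipschitz there if $\phi$ is regular. Hence (10) and (15) give (b) with the stated rates. ∎

### A.3 Function description of the implicit bias

The next lemma is a form of the Fourier slice theorem (cf. Ongie et al., 2020; Unser, 2023). It requires no smoothness of $\kappa_h$, which was the obstacle identified in Appendix E.2 of LM.

**Lemma 13.** *The map $h\mapsto(\kappa_h,v_h)$ is a bijection from $\mathcal F$ onto the pairs $(\kappa,v)$ with $\kappa$ even, $\int|\kappa|\|\zeta\|\,d\zeta<\infty$ and $v\in\mathbb R^{d+1}$. Its inverse is*

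$$h(x)=\frac12\int_{\mathcal P}\kappa_h(\zeta)|\zeta\cdot\tilde x|\,d\zeta+\frac12v_h\cdot\tilde x.\tag{16}$$

*The Fourier transform of $\Delta h$ is a locally integrable function. For almost every $w\in\mathbb S^{d-1}$ and $\omega>0$,*

$$\int\kappa_h(w,b)e^{-i\omega b}\,db=\frac{\omega^{d-1}}{2(2\pi)^{d-1}}\widehat{\Delta h}(\omega w).\tag{17}$$

*Proof.* Let $\hat\kappa(w,\omega)$ denote the left side of (17). For a Schwartz function $\psi$, the Fourier transform of $\mathcal R\psi(w,\cdot)$ is $\hat\psi(\omega w)$. Fubini's theorem and evenness give

$$\langle\Delta h,\psi\rangle=\frac1\pi\int_{\mathbb S^{d-1}}\int_0^\infty\hat\kappa(w,\omega)\,\hat\psi(-\omega w)\,d\omega\,dw.$$

Here $|\hat\kappa(w,\omega)|\le\int|\kappa_h(w,b)|\,db$, which is integrable in $w$. Passing from polar to Cartesian coordinates proves (17). In particular, $\kappa_h$ is unique.

For any admissible $\kappa$, the integral term in (16) is Lipschitz and has Laplacian $\mathcal R^*\kappa$. When $\kappa=\kappa_h$, its difference from $h$ is harmonic and Lipschitz, hence affine. Evaluating at $0$, and at $\pm tx$ as $t\to\infty$, identifies the coefficients with (2). ∎

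We use Lemma 13 to regard $\mathcal F$ as a Banach space. Its dual consists of the pairs $(s,\nu)$, where $\nu\in\mathbb R^{d+1}$ and $s$ is an even measurable function with $|s(\zeta)|/\|\zeta\|$ bounded. Write

$$\langle h,(s,\nu)\rangle=\int\kappa_hs\,d\zeta+\nu\cdot v_h,\qquad\psi_{s,\nu}(Z)=\varrho\big(\sigma_1s(\zeta)+\sigma_2\nu\cdot\zeta\big),$$

$$B_h(s,\nu)=\langle h,(s,\nu)\rangle-\mathbb E\,\phi^*(\psi_{s,\nu}).$$

The expectation is finite because $|\psi_{s,\nu}|\le C\|Z\|$.

*Proof of Theorem 4.* For $\alpha\in\Theta$ let $A(\zeta)=p(\zeta)\mathbb E[\varrho\alpha\mid\zeta]$, with even and odd parts $A^\pm$. By homogeneity, $g(x,\alpha)=\int A(\zeta)\sigma(\zeta\cdot\tilde x)\,d\zeta$. Thus $g(\cdot,\alpha)\in\mathcal F$, with

$$\kappa=\sigma_1A^+,\qquad v=\sigma_2\int A^-(\zeta)\,\zeta\,d\zeta,\qquad\langle g(\cdot,\alpha),(s,\nu)\rangle=\mathbb E[\alpha\psi_{s,\nu}].\tag{18}$$

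Let $\mathcal C(h)$ be the infimum in the theorem. We first show that

$$\sup_{s,\nu}B_h(s,\nu)\le\mathcal G_\phi(h)\le\mathcal C(h).\tag{19}$$

We have $\mathbb E\phi^*(\psi_{s,\nu})=\int\Gamma_\zeta(\sigma_1s+\sigma_2\nu\cdot\zeta)\,d\zeta$. Averaging the integrand over $\pm\zeta$ gives the first inequality in (19). The choice $s=0$ also gives an integrable lower bound for the integrand in (5), so that integral is well defined.

For the second inequality, suppose $g(\cdot,\alpha)=h$, and put $E(\zeta)=p(\zeta)\mathbb E[\phi(\alpha)\mid\zeta]$. The Fenchel–Young inequality gives $E(\zeta)\ge A(\zeta)s'-\Gamma_\zeta(s')$ for almost every $\zeta$ and all real $s'$. Use $s'=\sigma_1s\pm\sigma_2t$ at $\pm\zeta$, average, and take the supremum over $s\in\mathbb R$. This yields

$$\tfrac12\big(E(\zeta)+E(-\zeta)\big)\ge\Psi_\zeta(\kappa_h(\zeta),t)+\sigma_2A^-(\zeta)\,t.$$

Setting $t=\nu\cdot\zeta$ and integrating proves (19).

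It remains to show that the two ends of (19) agree. For any event $F$ and any $R>0$, Fenchel–Young gives

$$R\,\mathbb E[\mathbf 1_F|\alpha|N]\le\mathbb E\phi(\alpha)+\mathbb E\big[\mathbf 1_F\big(\phi^*(RN)+\phi^*(-RN)\big)\big].$$

So the sublevel sets of $\alpha\mapsto\mathbb E\phi(\alpha)$ are bounded and uniformly integrable in the weighted $L^1$ space $\Theta$. They are convex, and closed by Fatou's lemma. By the Dunford–Pettis theorem they are weakly compact.

The map $\alpha\mapsto g(\cdot,\alpha)$ is bounded and linear into $\mathcal F$. Hence finite values of $\mathcal C$ are attained, and $\mathcal C$ is proper, convex and lower semicontinuous. By (18), its conjugate is

$$\mathcal C^*(s,\nu)=\sup_{\alpha\in\Theta}\mathbb E[\alpha\psi_{s,\nu}-\phi(\alpha)]=\mathbb E\phi^*(\psi_{s,\nu}),$$

with the supremum attained at $\alpha=\xi(\psi_{s,\nu})$. The Fenchel–Moreau theorem now gives $\mathcal C(h)=\sup B_h$. ∎

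*Proof of Theorem 3.* Lemma 11 and Proposition 12 give everything except (c). Put $\alpha^*=\xi(\lambda^*\cdot S)$. Then $\bar h_\phi=g(\cdot,\alpha^*)$ is feasible for (6). Define

$$s^*(\zeta)=\frac12\sum_i\lambda_i^*|\zeta\cdot\tilde x_i|,\qquad\nu^*=\frac12\sum_i\lambda_i^*\tilde x_i.$$

Then $\psi_{s^*,\nu^*}=\lambda^*\cdot S$, and (16) gives $\langle h,(s^*,\nu^*)\rangle=\sum_i\lambda_i^*h(x_i)$. For every feasible $h$, inequality (19) and the equality case of Fenchel–Young give

$$\mathcal G_\phi(h)\ge B_h(s^*,\nu^*)=\lambda^*\cdot\tilde y-G(\lambda^*)=\mathbb E\phi(\alpha^*)\ge\mathcal G_\phi(\bar h_\phi).$$

Thus $\bar h_\phi$ is a minimizer.

If $h$ is any minimizer, equality holds throughout, so $(s^*,\nu^*)$ maximizes $B_h$. Differentiating in an arbitrary direction $(s,\nu)$ gives

$$\langle h,(s,\nu)\rangle=\mathbb E[\alpha^*\psi_{s,\nu}]=\langle\bar h_\phi,(s,\nu)\rangle.$$

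Hence $h=\bar h_\phi$. ∎

## B Proof of Theorems 7 and 8

Throughout this appendix, $\gamma=n^{\tau-1}$.

### B.1 Weak and strong scaling

*Proof of Theorem 7.* (i) Normalize $\phi''(0)=1$. Let $\tilde\phi$ agree with $\phi$ on $[-1,1]$, and continue its second derivative as a constant on each side. Write $\tilde\xi=(\tilde\phi')^{-1}$ and put $\phi_n(x)=\gamma^{-2}\tilde\phi(\gamma x)$.

Since $\gamma\to0$, we have $\xi_n(u)=\tilde\xi(\gamma u)/\gamma\to u$ locally uniformly. The derivatives $\xi_n'$ lie between two positive constants. So (H) holds with $U=\mathbb R$, limit potential $x^2/2$, and $\Xi(s)=C(1+s)^2$. If $\phi\in C^3$, then $\tilde\xi'$ is Lipschitz and $|\xi_n(u)-u|\le C\gamma u^2$. This gives (H′) with $\varepsilon_n=\gamma$.

Proposition 12 and Remark 6 prove the claim for the modified potential. They also give $\sup_tn^\tau\|\theta(t)-\hat\theta\|_\infty=o_p(1)$ for all its solutions.

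Up to a rescaling of time, a solution for $\Phi_\tau$ solves the modified flow until $n^\tau\|\theta-\hat\theta\|_\infty$ reaches one. That segment extends to a solution of the modified flow. So, with probability tending to one, the value one is never reached, and the claim holds for $\Phi_\tau$.

(ii) Normalize the limit of $|x|^{2-q}\phi''(x)$ to be $q-1$, and put $\phi_n(x)=\gamma^{-q}\phi(\gamma x)$. The potential (3) built from $\phi_n$ is a multiple of $\Phi_\tau$.

Since $\gamma\to\infty$, we have $\phi_n'(x)\to\operatorname{sign}(x)|x|^{q-1}$. By monotonicity, the inverses converge locally uniformly. Also $\phi_n''(x)\to(q-1)|x|^{q-2}$ locally uniformly away from zero, which bounds $\xi_n'$ below on compact subsets of $\mathbb R\setminus\{0\}$.

For large $n$ and $|x|\ge1$, we have $|\phi_n'(x)|\ge|x|^{q-1}/2$. We may therefore take $\Xi(s)=1+(2s)^{1/(q-1)}$. So (H) holds with $U=\mathbb R\setminus\{0\}$ and limit $|x|^q/q$. Proposition 12 and Remark 6 finish the proof. ∎

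### B.2 Hypentropy

*Proof of Theorem 8.* Since $\rho_{\beta_0}(\gamma x)=\gamma\rho_{\beta_0/\gamma}(x)$, we may use (3) and (7) with $\xi_n=\beta\sinh$, where $\beta=\beta_0n^{1-\tau}$. By tightness, it suffices to work on $\{\|\tilde y\|\le M\}$ for fixed $M$. With probability tending to one:

- $\max_{k\ge1}|\hat a_k|\le\frac12n^{-1/3}$ and $\sum_{k\ge1}|\hat a_k|\le C\sqrt n$;
- $\frac1n\sum_{k\ge1}S_kS_k^T\succeq c_0\,\mathrm{Id}$ for a constant $c_0>0$;
- every ball of radius $1/\log n$ centered in $\mathcal P_B$ contains at least $cn/\log^dn$ of the points $\hat z_k$.

The last item follows from Chernoff's bound and a union bound over a $1/(2\log n)$-net. The rest of the proof is deterministic, with $n$ large.

*Step 1: the finite dual problem.* Put

$$F(\lambda)=\frac\beta n\sum_{k=0}^n\cosh(\lambda\cdot S_k)-\lambda\cdot\tilde y.$$

This function is $c_0\beta$-strongly convex. Its minimizer $\lambda^\circ$ satisfies $F(\lambda^\circ)\le F(0)\le2\beta$. Since $\cosh\sqrt s$ is convex and increasing in $s\ge0$, Jensen's inequality gives $F(\lambda)\ge\beta\cosh(\sqrt{c_0}\|\lambda\|)-M\|\lambda\|$. On $\{F\le1\}$ we therefore have

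$$\|\lambda\|\le C\log n,\qquad\frac\beta n\sum_{k=0}^n\cosh(\lambda\cdot S_k)\le C\log n,\qquad\max_{k\ge1}\beta\cosh(\lambda\cdot S_k)\le C\log^{d+1}n.\tag{20}$$

For the third bound, note that $\|\hat z_j-\hat z_k\|\le1/\log n$ implies $\cosh(\lambda\cdot S_j)\ge c\cosh(\lambda\cdot S_k)$. Sum over these $j$ and use the second bound.

*Step 2: reduction.* Consider the largest initial interval on which

$$F(\lambda)<1,\qquad\ell<\log^3n,\qquad\max_k\|u_k^z\|<1.\tag{21}$$

There $\|z_k-\hat z_k\|\le C\beta/n$ and $|u_k-\lambda\cdot S_k|\le C\beta n^{-1}\log^3n$. By (20), $|a_k-\hat a_k|\le Cn^{-1}\log^{d+1}n$ for $k\ge1$. Thus $|a_k|\le n^{-1/3}$, and $\|u_k^z\|\le Xn^{-1/3}\log^3n\le\frac12$.

Put $\mu_k=\frac\beta n\sinh(\lambda\cdot S_k)$ for $0\le k\le n$, and let $g_\lambda(x)=\sum_{k\ge1}\mu_k\sigma(\hat z_k\cdot\tilde x)+\mu_0$. The decomposition (11) and the bounds (20) give

$$\|f(\cdot,\theta)-f(\cdot,\hat\theta)-g_\lambda\|_*\le C\beta\big(n^{-1}\log^4n+n^{-1/2}\big).\tag{22}$$

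Consequently $r=\dot\lambda=-\nabla F(\lambda)+e$ with $\|e\|\le\beta$.

If $F(\lambda)\ge\frac12$, strong convexity gives $\|\nabla F\|^2\ge2c_0\beta(\frac12-2\beta)>\beta^2$, so $F(\lambda(t))$ is strictly decreasing at that time. Hence $F(\lambda)\le\frac12$ on the whole interval.

*Step 3: length of the path.* We use the standard Lyapunov function for convex gradient flows,

$$H(t)=t\big(F(\lambda)-F(\lambda^\circ)\big)+\tfrac12\|\lambda-\lambda^\circ\|^2.$$

Convexity, the identity $\nabla F=e-r$, and (20) give

$$\dot H\le t\,(e-r)\cdot r+(\lambda-\lambda^\circ)\cdot e\le-\tfrac t2\|r\|^2+\tfrac t2\beta^2+C\beta\log n.$$

By Lemma 9, $\|r\|$ is nonincreasing. Also $H\ge0$ and $H(0)\le C\log^2n$. Integration therefore yields

$$\|r(t)\|\le\min\{M,\ Ct^{-1}\log n\}\qquad(t\le1/\beta).$$

For $t\ge1/\beta$, Lemma 9 with $J=\mathbb R$ and $c_1=\beta$ gives $\|r(t)\|\le\|r(1/\beta)\|e^{-c_0\beta(t-1/\beta)/4}$. The two estimates together give $\ell\le C\log^2n$.

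No inequality in (21) can thus become an equality, and $u$ stays bounded. The solution is global, it converges, and $r(t)\to0$. Step 2 gives the displacement bound.

*Step 4: optimality.* Take $\lambda=\lambda(\infty)$. Put $L_n=\log(1/\beta)$, $\hat\lambda=\lambda/L_n$ and $\tau'=\tau/(\tau-1)$. Note that $(L_n+\log n)/L_n\to\tau'$.

By (20), $\hat\lambda$ is bounded, $|\hat\lambda\cdot S_0|\le\tau'+o(1)$, and $\max_{k\ge1}|\hat\lambda\cdot S_k|\le1+o(1)$. Every point of $\mathcal P_B$ is within $1/\log n$ of some $\hat z_k$, so $\sup_{\mathcal P_B}|\hat\lambda\cdot S|\le1+o(1)$.

Let $V(\tilde y)$ be the minimum of $\mathcal V_\tau$ over interpolants. By Assumption 1(iii), there are $m$ fixed points of $\mathcal P_B$ at which the values of $S$ form a basis. Hence $V(\tilde y)\le CM$, and the minimum is attained by weak-\* compactness. Pairing a minimizer with $\hat\lambda$ gives $\hat\lambda\cdot\tilde y\le V(\tilde y)+o(1)$.

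Since $\mu_k$ has the sign of $\hat\lambda\cdot S_k$, estimate (22) gives

$$\sum_{k=0}^n|\mu_k|\,|\hat\lambda\cdot S_k|=\hat\lambda\cdot\tilde y+o(1)\le V(\tilde y)+o(1).$$

Fix $\varepsilon\in(0,1)$. The indices $k\ge1$ with $|\lambda\cdot S_k|\le(1-\varepsilon)L_n$ have total mass $\sum|\mu_k|\le\beta^\varepsilon$. If $|\lambda\cdot S_0|\le(1-\varepsilon)(L_n+\log n)$, then $|\mu_0|\le(\beta/n)^\varepsilon$. It follows that

$$(1-\varepsilon)\Big(\sum_{k\ge1}|\mu_k|+\tau'|\mu_0|\Big)\le V(\tilde y)+o(1).$$

As $\varepsilon$ is arbitrary, $\mathcal V_\tau(g_\lambda)\le V(\tilde y)+o(1)$. Adding $o(1)$ multiples of the $m$ fixed neurons turns $g_\lambda$ into an exact interpolant $g_n$ with the required properties.

Finally, suppose $\mathcal A=\mathcal D=0$, so that $\tilde y=y$. Every sequence of the nearly optimal pairs $(\mu,\mu_0)$ has a weak-\* convergent subsequence. Its limit interpolates, and it is optimal by lower semicontinuity. The functions $\zeta\mapsto\sigma(\zeta\cdot e)$ with $\|e\|=1$ form a compact subset of $C(\mathcal P_B)$, so the represented functions converge in $\|\cdot\|_*$. This proves the last claim. ∎

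## C Proof of Proposition 5

(i) Suppose $u_*=\sup\phi'<\infty$. The case $\inf\phi'>-\infty$ is the same with signs reversed. Take $y_1=\xi(3u_*/4)+2$.

Assume that a solution satisfies $\|\theta-\hat\theta\|_\infty\le\frac14$ throughout. It stays in a compact set, so it is global. Also $0\le S(z_k)\le\frac34$ for $k\ge1$. As long as $r>0$, equation (7) gives $0\le u_k\le\frac34u_0<\frac34u_*$. Hence

$$f(0,\theta)\le\tfrac34\xi(3u_*/4)+\tfrac14\le y_1-1.$$

By continuity, $r\ge1$ at all times. Then $u_0(t)\ge t$, which contradicts $u_0<u_*$.

(ii) Let $\lambda_n=\lambda(\infty)$. By (15), $\lambda_n-\lambda^*=O_p(n^{-1/2})$. Put $k(x)=\mathbb E[\xi'(\lambda^*S)\,S\,\sigma(Z\cdot\tilde x)]$, which is positive at $x=0$ and $x=1$. The last statement of Lemma 10, the mean value theorem and the uniform law of large numbers give

$$f(x,\theta(\infty))-\bar h_\phi(x)=h^n_{\lambda^*}(x)-h_{\lambda^*}(x)+k(x)(\lambda_n-\lambda^*)+o_p(n^{-1/2}).$$

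The left side vanishes at $x=0$. Eliminating $\lambda_n-\lambda^*$, we obtain

$$f(1,\theta(\infty))-\bar h_\phi(1)=\frac1n\sum_{j=1}^n\psi(\hat z_j)-\mathbb E\psi(Z)+o_p(n^{-1/2}),$$

where

$$\psi(w,b)=\xi\big(\lambda^*[-b]_+\big)\Big([w-b]_+-\frac{k(1)}{k(0)}[-b]_+\Big).$$

Since $y_1\ne0$, we have $\lambda^*\ne0$. The function $\psi$ vanishes for $b>0$, and it is nonzero for $w=-1$ and $-1<b<0$. Thus $\psi(Z)$ has positive variance, and the central limit theorem completes the proof. ∎
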